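\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{Partially Observed Graphs:\\ The Unknown Sampling Rate Needs No Tail Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The vertices of a graph are sampled at an unknown rate $s$, and we see the non-isolated part of the induced subgraph. Xu, Zeng, Paisley and Zhao recover $s$, and hence the edge count, from the population size $n$ when the graph comes from a power-law graphex. We remove both the graphex and the power law. If all degrees are below $\Delta$ and $m=n/\Delta$, a least-squares estimator without tuning parameters is consistent whenever $s\log m\to\infty$. When $\Delta$ and $m$ are at least polylogarithmic in $n$ this condition is also necessary, and we find the minimax relative error up to constants: $m^{-1/2}$ for fixed $s\in[1/2,1)$, and $m^{-s/(2(1-s))}/\sqrt{\log m}$ for fixed $s<1/2$. We also find the minimax exponent for power-law graphexes. At size $\nu$, with tail index $\sigma$ and second-order index $\tau$, the best error is $\nu^{-\gamma+o(1)}$, where $\gamma=\sigma/2-(1-2s)_+(\sigma/2-\tau)_+$. This exceeds the earlier exponent $\min(\tau,\sigma-1/2)$ for all parameter values, and it is attained without knowing $\sigma$ or $\tau$.
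\end{abstract}

\section{Introduction}

An analyst who receives part of a network often knows how many vertices the whole network has, but not the probability $s$ with which each was included. Counting the observed vertices does not reveal $s$, because an included vertex whose neighbours were all missed leaves no record. Without $s$, the unbiased estimate $e_s/s^2$ of the total edge count cannot be computed.

Xu, Zeng, Paisley and Zhao \cite{xu} fill the gap with a model. For a graphex with tail index $\sigma$, the observed fraction of vertices tends to $s^{1+\sigma}$, and this relation can be solved for $s$. At size $\nu$ their error bound has three terms: a remainder of order $(s\nu)^{-\tau}$, a fluctuation of order $(s\nu)^{1/2-\sigma}$, and the error in the estimate of $\sigma$. The second vanishes only for $\sigma>1/2$, and the third is not bounded there.

We use a different fact: \emph{the population being counted has no vertex of degree zero}. Suppose we try to explain the sample by a rate $u>s$. The population would then have to look like an $(s/u)$-sample of the true graph, and at least a fraction $1-s/u$ of the $n$ vertices would be left without edges. Thus two different rates cannot both fit. This argument needs no model, and its quantitative form gives optimal rates.

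\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Recovery on every graph.} We give a finite-sample bound, with explicit constants, for an estimator whose only inputs are the sample and $n$ (Proposition~\ref{p:all}).
\item \textbf{The exact minimax rate.} We prove matching bounds for the sampling rate and the edge count, uniformly as $s\to0$. The lower bound covers estimators that use the entire observed graph (Proposition~\ref{p:exact}).
\item \textbf{The optimal exponent under the hypotheses of \cite{xu}.} We bound the total error for every $\sigma\in(0,1)$, improve the exponent for all parameter values, and show that it cannot be improved again (Proposition~\ref{p:graphex}).
\end{enumerate}

\paragraph{Scope.} The results are theoretical, and we report no experiments. Sampling is uniform and independent, and $n$ counts non-isolated vertices, as in the reduction of \cite{xu}.

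\section{Background}

\paragraph{Observation and loss.} Let $\mathcal G(n,\Delta)$ be the set of simple graphs on $n$ vertices with all degrees in $\{1,\dots,\Delta-1\}$, and put $m=n/\Delta$. An \emph{$s$-sample} $H$ is formed by retaining each vertex independently with probability $s$, taking the induced subgraph, and deleting isolated vertices and labels. It has $n_s$ vertices, $e_s$ edges and $N_k$ vertices of degree $k$. The full graph has $e_1$ edges. An estimator sees $(H,n)$ and may be randomised.

We use the relative loss $\ell(x,y)=|x-y|/\max(x,y)$, a scale-invariant metric on $(0,\infty)$. An estimate outside $(0,\infty)$ has loss $1$. If $\hat e=e_s/\hat s^2$, the triangle inequality gives
\begin{equation}\label{transfer}
\ell(\hat s,s)-\ell_0\le\ell(\hat e,e_1)\le2\ell(\hat s,s)+\ell_0,\qquad \ell_0=\ell(e_s/s^2,e_1).
\end{equation}
An edge meets fewer than $2\Delta$ edges, itself included, so $\Var e_s\le2\Delta s^2e_1$. Since $e_1\ge n/2$,
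\begin{equation}\label{oracle}
\E\ell_0\le 2/(s\sqrt m).
\end{equation}

\paragraph{Thinning.} We identify a summable sequence $f=(f_d)_{d\ge0}$ with $f(w)=\sum_d f_dw^d$, and write $\delta_d$ for a unit mass at $d$. Binomial thinning is the map $(P_uf)(z)=f(1-u+uz)$, and $P_uP_v=P_{uv}$. If $\pi$ is the degree distribution of the full graph, then $\E N_k=ns(P_s\pi)_k$ for $k\ge1$. Put
\[
r_u=\frac{1-u}{u},\qquad \zeta(w)=\frac{1+w}{1-w}.
\]
The map $\zeta$ sends the unit disc to the right half-plane, and
\begin{equation}\label{zeta}
\re\zeta(z)=\frac{1-|z|^2}{|1-z|^2},\qquad \zeta(1-u+uz)=r_u+\frac{\zeta(z)}u .
\end{equation}

\paragraph{Graphex processes.} Let $W:\mathbb R_+^2\to[0,1]$ be symmetric and integrable. The graph of size $\nu$ is built on a Poisson process of rate $\nu$ on $\mathbb R_+$: distinct points $x,y$ are joined independently with probability $W(x,y)$, and isolated points are discarded \cite{cf}. Its $s$-sample has the law of the graph of size $s\nu$ \cite{vr}. Write
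\[
\mu(x)=\int W(x,y)\,dy,\qquad F(y)=|\{\mu>y\}|,\qquad \Psi(z)=\int(1-\ee^{-z\mu(x)})\,dx .
\]
Then $\E n=\nu\Psi(\nu)$, $\E e_1=\frac{\nu^2}2\int\mu$ and $\Var e_1=\E e_1+\nu^3\int\mu^2$. The size $\nu$ is not observed.

For $0<\tau\le\sigma<1$, let $\mathcal W(\sigma,\tau,A)$ consist of those $W$ for which $\mu\le A$ and, for some $c_W\in[1/A,A]$,
\begin{equation}\label{class}
|F(y)-c_Wy^{-\sigma}|\le Ay^{\tau-\sigma}\qquad(y>0).
\end{equation}
The finite-size analysis in \cite{xu} assumes that $\mu$ is bounded and $\mu(x)=cx^{-\alpha}+O(x^{-\alpha-\rho})$. Inverting this expansion gives \eqref{class} for some $A$, with $\sigma=1/\alpha$ and $\tau=\min(\rho,1)/\alpha$.

\section{Related work}

\paragraph{Sampled graphs.} For known $s$, Klusowski and Wu \cite{kw} find minimax rates for edge and motif counts. Zhang, Kolaczyk and Spencer \cite{zks} estimate the degree distribution by penalised least squares, also for known $s$. Our first estimator is a least-squares fit in which $s$ is a further unknown.

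\paragraph{Sparse exchangeable graphs.} The scaling of the vertex count is studied in \cite{cpr}. Naulet, Roy, Sharma and Veitch \cite{naulet} bound the risk of a tail-index estimator under an additional condition on common neighbourhoods. A preprint version of their paper already proposes the plug-in edge predictor analysed in \cite{xu}.

\paragraph{Estimating the unseen.} Undoing a \emph{known} thinning goes back to Good and Toulmin \cite{gt}, and the logarithmic limit on its range is due to Orlitsky, Suresh and Wu \cite{osw}. Polyanskiy, Suresh and Wu \cite{psw} found the exponent $s/(1-s)$ in population recovery, and Polyanskiy and Wu \cite{pw} found its Poisson counterpart $2s$, both up to logarithms. Our use of the three-lines theorem on tangent discs, and of exponential test functions in the lower bounds, comes from those two papers. Eriksson \cite{erik} treats set-valued observations, with and without a power law. He obtains lower bounds by replicating species, much as we attach many leaves to a hub.

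\paragraph{What is new relative to \cite{xu} and \cite{psw,pw}.} In \cite{xu} the rate is identified through a power law, and in \cite{psw,pw} it is an input. We identify it without a model. The optimal weights then depend on the quantity being estimated, and the lower bounds must match whole sampled graphs at two different rates while reporting exactly the same $n$.

\section{Theory}

The estimators are defined in Section~\ref{s:method}, and the proofs are in the Appendix. Each estimator $\hat s$ is paired with $\hat e=e_s/\hat s^2$.

\subsection{Recovery without a model}

\begin{proposition}[Every graph]\label{p:all}
Let $G\in\mathcal G(n,\Delta)$ and $s\in(0,1]$. For every $R\ge1$ with $R>r_s$, the estimator \eqref{ls} satisfies
\[
\E\,\ell(\hat s,s)\le4\bigl(2m(R-r_s)\bigr)^{-1/(2R)} .
\]
\end{proposition}

Taking $R=1/s$ and using \eqref{transfer}--\eqref{oracle} gives
\[
\E\,\ell(\hat e,e_1)\le8m^{-s/2}+2/(s\sqrt m),
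\]
which tends to zero when $s\log m\to\infty$. For $s>1/2$, the choice $R=1$ gives order $m^{-1/2}$. For $s\le1/2$ and $m\ge3$, the choice $R=r_s+1/\log m$ gives $\E\,\ell(\hat s,s)\le7(\log m/m)^{s/(2(1-s))}$.

By comparison, \cite{xu} recommends the plug-in $(n_s/n)^{1/(1+\hat\sigma)}$ with $\hat\sigma=N_1/n_s$. On a long cycle sampled at $s=1/2$, it converges to $(3/8)^{3/5}\approx0.555$.

\subsection{The exact rate}

Fix $0<s_-<1/2<s_+<1$ and define
\[
\eta(s)=\begin{cases}
m^{-s/(2(1-s))}\,(1+s\log m)^{-1/2},&0<s\le s_-,\\
m^{-1/2},&1/2\le s\le1 .
\end{cases}
\]

\begin{proposition}[Minimax rate]\label{p:exact}
The following hold with constants depending only on $s_-$ and $s_+$.
\begin{enumerate}
\item[(i)] For large $m$, the estimator \eqref{opt} satisfies $\E\,\ell(\hat s,s)+\E\,\ell(\hat e,e_1)\le C\eta(s)$ for all $G\in\mathcal G(n,\Delta)$ and all $s\in(0,s_-]\cup[1/2,1]$.
\item[(ii)] Let $n$ be large and $\min(\Delta,m)\ge(\log n)^5$. For each $s\in(0,s_-]\cup[1/2,s_+]$ there is $s'\in[(1-\eta(s)/2)s,s]$ with the following property. Every estimator of the rate, and every estimator of the edge count, has expected loss at least $c\eta(s)$ on some $G\in\mathcal G(n,\Delta)$ at one of the rates $s,s'$.
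\end{enumerate}
\end{proposition}

In this range of $\Delta$, uniformly consistent recovery is therefore possible if and only if $s\log(n/\Delta)\to\infty$. With $s$ known, \eqref{oracle} requires only $s^2n/\Delta\to\infty$. For fixed $s\in[1/2,1)$, on the other hand, not knowing $s$ costs only a constant factor: the proof of the lower bound for edges then works with $s$ known.

\subsection{The optimal exponent for power-law graphexes}

\begin{proposition}[Graphex exponent]\label{p:graphex}
Fix $0<\tau\le\sigma<1$ and $A$, and put
\[
\gamma(s)=\frac\sigma2-(1-2s)_+\Bigl(\frac\sigma2-\tau\Bigr)_+ .
\]
\begin{enumerate}
\item[(i)] The estimator \eqref{gx}, which uses only $(H,n)$, satisfies
\[
\ell(\hat s,s)+\ell(\hat e,e_1)\le C\nu^{-\gamma(s)}\log^2\nu
\]
with probability tending to one as $\nu\to\infty$. This is uniform over $\mathcal W(\sigma,\tau,A)$ and over $s$ bounded away from zero.
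\item[(ii)] Let $A\ge A_0(\sigma)$, and fix $s\in(0,1)$ and $\varepsilon>0$. There is $c>0$ such that, for large $\nu$, every estimator of the rate or of the edge count has loss at least $\nu^{-\gamma(s)-\varepsilon}$ with probability at least $c$, for some $W\in\mathcal W(\sigma,\tau,A)$ at a rate $(1+o(1))s$ and a size $(1+o(1))\nu$.
\item[(iii)] Whenever $s\nu\to\infty$, including when $s\to0$, the plug-in with $\hat\sigma=N_1/n_s$ has both losses $O_P\bigl((s\nu)^{-\min(\tau,\sigma/2)}\log(2/s)\bigr)$.
\end{enumerate}
\end{proposition}

Even with $\sigma$ supplied exactly, the bound in \cite{xu} has exponent $\min(\tau,\sigma-1/2)$. Ours is always larger. If $\tau<\sigma/2$ then $\gamma>\tau$, and otherwise $\gamma=\sigma/2>\sigma-1/2$. For example, with $\rho=1$ the exponent rises from $1/6$ to $1/3$ at $\alpha=3/2$. At $\alpha=3$ the earlier bound diverges, while $\gamma=1/6$.

\begin{remark}[When the tail index is enough]
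By (ii) and (iii), the plug-in attains the optimal exponent if $\tau\ge\sigma/2$, that is, if $\rho\ge1/2$. Otherwise it does not, even with the true $\sigma$. Indeed, let $F(y)=y^{-\sigma}+y^{\tau-\sigma}$ near zero. Then $\Psi(t)=\Gamma(1-\sigma)t^\sigma+\Gamma(1-\sigma+\tau)t^{\sigma-\tau}+O(1)$. The resulting bias has order $\nu^{-\tau}$ and dominates the $O_P(\nu^{-\sigma/2})$ fluctuations given by Lemma~\ref{l:var}.
\end{remark}

\section{Method}\label{s:method}

\paragraph{Least squares.} Let $y_0=-n_s/n$ and $y_k=N_k/n$ for $k\ge1$. Put $q(u,\pi')=u(P_u\pi'-\delta_0)$, so that $\E y=q(s,\pi)$. Choose
\begin{equation}\label{ls}
(\hat s,\hat\pi)\in\arg\min\|y-q(u,\pi')\|_2 ,
\end{equation}
where $u\in[0,1]$ and $\pi'$ is a probability distribution on $\{1,\dots,n-1\}$.

\paragraph{Optimal weights.} This estimator also uses $\Delta$ and $s_-$. Put $L_u=(\log m)/(2r_u)$, and define $u_*$ by $L_{u_*}=1$. For $u\in[u_*,s_-]$ set
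\[
\Theta_u(w)=\frac{(1+w)(1-2u-w)}{(1-2u)w}\,\ee^{L_u(\zeta(w)-1)},\qquad v(u)=\frac{u\,\ee^{-L_u}}{\sqrt{L_u}},
\]
\[
a_u(k)=\frac u{2\pi i}\oint_{|z|=1}(z^k-1)\,\Theta_u(1-u+uz)\,dz .
\]
These weights are real by conjugation symmetry. For $u\in[1/2,1]$ use the Good--Toulmin weights $a_u(k)=1-(-r_u)^k$, with $v(u)=m^{-1/2}$. In each of the two intervals form a grid: start at the right endpoint and step from $u$ to $u-v(u)$ for as long as the result stays in the interval. With $S_u=n^{-1}\sum_ka_u(k)N_k$, define
\begin{equation}\label{opt}
\hat s=\max_{u\text{ in either grid}}\ \min\{u,\ 2S_u-u\}.
\end{equation}

\paragraph{Fitting near a power law.} For $Q$ analytic on $\re z>0$, let $\|Q\|_2$ be the $\ell_2$ norm of its Taylor coefficients at $1$. Put
\[
\|Q\|_*=\sup_{\re z>0}\frac{|Q(z)|\re z}{|z|(1+|z|)^2},\qquad
Y(z)=\frac1n\sum_kN_k\bigl(1-(1-z)^k\bigr),\qquad
\epsilon_n=\frac{e_s^{1/4}\log n}{\sqrt n}.
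\]
A \emph{candidate} consists of $u\in(0,1]$, $\sigma'\in[0,1]$ and a function $\varphi$, analytic on $\re z>0$, with $\varphi(1)=1$ and $0\le\varphi\le1$ on $(0,1]$. Let $\hat s$ be the value $u$ of a candidate that solves, to within $1/n$,
\begin{equation}\label{gx}
\text{minimise }\|\varphi-z^{\sigma'}\|_*\quad\text{subject to}\quad\|Y(z)-u\varphi(uz)\|_2\le\epsilon_n .
\end{equation}
If no feasible candidate has finite cost, set $\hat s=1$.

\section{What remains open}

\paragraph{Boundary regimes.} The constants in Proposition~\ref{p:exact} are not uniform as $s\uparrow1/2$, and its lower bound does not cover bounded $\Delta$. Proposition~\ref{p:graphex} determines the exponent for fixed $s$, but not the logarithmic factors.

\paragraph{Smaller classes and computation.} The graphex lower bound uses vertices with identical neighbourhoods, so it does not rule out faster rates for rank-one kernels. The program \eqref{gx} is infinite-dimensional, and we do not analyse a discretisation.

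\section{Conclusion}

The population size determines the sampling rate on any graph whose maximum degree is small compared with its order, provided $s\log(n/\Delta)$ is large. A power law is not needed for this. When one is present, the tail index attains the optimal exponent exactly when the second-order remainder is no larger than the worst-case sampling noise.

\begin{thebibliography}{99}
\bibitem{xu} J. Xu, D. Zeng, J. Paisley and Q. Zhao, ``Partially observed sparse graphs: The unknown sampling rate is a tail index,'' arXiv:2609.26199, 2026.
\bibitem{cf} F. Caron and E. B. Fox, ``Sparse graphs using exchangeable random measures,'' \emph{J. R. Stat. Soc. B}, vol. 79, 2017.
\bibitem{vr} V. Veitch and D. M. Roy, ``Sampling and estimation for (sparse) exchangeable graphs,'' \emph{Ann. Statist.}, vol. 47, 2019.
\bibitem{kw} J. M. Klusowski and Y. Wu, ``Counting motifs with graph sampling,'' arXiv:1802.07773.
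\bibitem{zks} Y. Zhang, E. D. Kolaczyk and B. D. Spencer, ``Estimating network degree distributions under sampling,'' \emph{Ann. Appl. Stat.}, vol. 9, 2015.
\bibitem{cpr} F. Caron, F. Panero and J. Rousseau, ``On sparsity, power-law, and clustering properties of graphex processes,'' \emph{Adv. Appl. Probab.}, vol. 55, 2023.
\bibitem{naulet} Z. Naulet, D. M. Roy, E. Sharma and V. Veitch, ``Bootstrap estimators for the tail-index and for the count statistics of graphex processes,'' \emph{Electron. J. Stat.}, vol. 15, 2021; arXiv:1712.01745.
\bibitem{gt} I. J. Good and G. H. Toulmin, ``The number of new species, and the increase in population coverage, when a sample is increased,'' \emph{Biometrika}, vol. 43, 1956.
\bibitem{osw} A. Orlitsky, A. T. Suresh and Y. Wu, ``Optimal prediction of the number of unseen species,'' \emph{PNAS}, vol. 113, 2016.
\bibitem{psw} Y. Polyanskiy, A. T. Suresh and Y. Wu, ``Sample complexity of population recovery,'' arXiv:1702.05574.
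\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616.
\bibitem{erik} E. Eriksson, ``The unseen species problem revisited,'' arXiv:2602.08769, 2026.
\bibitem{mb} M. Madiman and A. Barron, ``Generalized entropy power inequalities and monotonicity properties of information,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{glss} D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan, ``A tail bound for read-$k$ families of functions,'' \emph{Random Struct. Algorithms}, vol. 47, 2015.
\bibitem{finner} H. Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol. 20, 1992.
\bibitem{campbell} J. T. Campbell, ``The Poisson correlation function,'' \emph{Proc. Edinb. Math. Soc.}, vol. 4, 1934.
\bibitem{stein} E. M. Stein, \emph{Harmonic Analysis}. Princeton Univ. Press, 1993, ch. VIII.
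\end{thebibliography}

\appendices
\section{Proofs}

\subsection{Four tools}

The first lemma applies known inequalities for functions of overlapping sets of independent variables \cite{mb,glss}.

\begin{lemma}\label{l:read}
For $G\in\mathcal G(n,\Delta)$ and $S=n^{-1}\sum_{k\ge1}a(k)N_k$,
\[
\Var S\le\frac1{mn}\sum_ka(k)^2\,\E N_k,\qquad \PP\bigl(\pm(S-\E S)\ge x\bigr)\le\ee^{-mx^2/(2\|a\|_\infty^2)} .
\]
\end{lemma}
\begin{proof}
Write $nS=\sum_vX_v$, where $X_v$ depends on the retention indicators of $v$ and its neighbours. Each indicator enters at most $\Delta$ terms. In the Hoeffding decomposition, each non-empty set of indicators therefore receives at most $\Delta$ contributions, and Cauchy--Schwarz gives $\Var\sum X_v\le\Delta\sum\E X_v^2$. Finner's inequality \cite{finner} states that $\E\prod Z_v\le\prod(\E Z_v^\Delta)^{1/\Delta}$ for non-negative variables with this dependence pattern. Apply it to $Z_v=\ee^{\theta(X_v-\E X_v)}$. Hoeffding's lemma bounds the product by $\exp(n\Delta\theta^2\|a\|_\infty^2/2)$, and the Chernoff bound finishes the proof.
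\end{proof}

\begin{lemma}\label{l:var}
Let $N_k$ be the degree counts of a graphex graph of size $t$, with $\mu\le A$. Both $\Var\sum_kN_k$ and $\sum_k\Var N_k$ are at most $(1+At)\,t\Psi(t)+t^2\int\mu$.
\end{lemma}
\begin{proof}
For $I\subseteq\{1,2,\dots\}$ put $N_I=\sum_{k\in I}N_k$. Let $D_x\sim\Poi(t\mu(x))$ be the degree of an added point $x$, and let $p_x=\PP(D_x\in I)$. The Mecke formula, with the possible edge $xy$ treated separately, gives
\[
\Var N_I\le\E N_I+t^2\iint\mathrm{Cov}(\one_{D_x\in I},\one_{D_y\in I})\,dx\,dy+t^2\int\mu(x)\PP(D_x+1\in I)\,dx .
\]
The pair $(D_x,D_y)$ is bivariate Poisson, with shared component of mean $tW_2(x,y)$, where $W_2(x,y)=\int W(x,z)W(y,z)\,dz$. If its correlation is $\varrho$, the orthonormal Charlier polynomials of orders $j,k$ in the two coordinates have inner product $\varrho^j\one_{j=k}$ \cite{campbell}. Hence the covariance above is at most
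\[
W_2(x,y)\sqrt{\frac{p_xp_y}{\mu(x)\mu(y)}}\le\frac{W_2(x,y)}2\Bigl(\frac{p_x}{\mu(x)}+\frac{p_y}{\mu(y)}\Bigr).
\]
Since $\int W_2(x,y)\,dy\le A\mu(x)$, the middle term is at most $At\,\E N_I$. Now take $I=\{1,2,\dots\}$, or sum over singletons.
\end{proof}

\begin{lemma}\label{l:osc}
If $\phi$ is $C^1$ on the unit circle and $\phi(-1)=0$, then for $L>0$ all Fourier coefficients of $\phi(w)\ee^{\pm L\zeta(w)}$ have modulus at most $C\|\phi\|_{C^1}L^{-1/2}$.
\end{lemma}
\begin{proof}
At $w=\ee^{i\theta}$ the phase is $\Phi(\theta)=\pm L\cot(\theta/2)-d\theta$, and $|\Phi''|\ge L|\theta-\pi|/(2\pi)$ on $(0,2\pi)$. Van der Corput's lemma \cite{stein} bounds $|\int\phi\,\ee^{i\Phi}|$, over an interval where $|\Phi''|\ge M$, by $CM^{-1/2}(\sup|\phi|+\int|\phi'|)$. The set $x\le|\theta-\pi|\le2x$ thus contributes at most $C\|\phi\|_{C^1}\sqrt{x/L}$. Sum over $x=\pi2^{-j}$, $j\ge1$.
\end{proof}

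The last lemma shows that unobserved stars prevent the exact population size from separating two hypotheses.

\begin{lemma}\label{l:two}
Let $K\ge2$ and $j$ be integers, and put $T=K\sqrt j$. For $i=0,1$ let $H_i$ be a random graph and $M_i$ a random integer. Suppose that:
\begin{enumerate}
\item[(a)] the laws of $H_0$ and $H_1$ are within $1/2$ in total variation;
\item[(b)] $\E(M_i-\bar n)^2\le C_0T^2$ for a common $\bar n$;
\item[(c)] on an event $\mathcal E_i$ of probability at least $0.9$ we have $M_i=Z_i+B_i$, where $B_i$ is a sum of $j$ independent uniform variables on $\{1,\dots,K\}$ and is independent of $(H_i,Z_i,\mathcal E_i)$.
\end{enumerate}
If $j\ge j_0(C_0)$, then for every integer $n$ with $|n-\bar n|\le T$, all $s_0,s_1>0$ and every estimator,
\[
\sum_i\PP\bigl(\ell(\hat s(H_i,M_i),s_i)\ge\tfrac12\ell(s_0,s_1),\ \mathcal E_i,\ M_i=n\bigr)\ge\frac{c(C_0)}T .
\]
Also $\PP(\mathcal E_i,\ M_i=n)\le C/T$.
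\end{lemma}
\begin{proof}
One centred summand has characteristic function $\sin(K\theta/2)/(K\sin(\theta/2))$, of modulus at most $(1+cK^2\theta^2)^{-1/2}$ on $[-\pi,\pi]$. Fourier inversion and dominated convergence therefore give the local limit theorem for $B_i$, uniformly in $K$. So its point probabilities are at most $C/T$, and they are at least $c/T$ within any fixed multiple of $T$ from its mean.

By (b) and Chebyshev's inequality, $\mathcal F_i=\mathcal E_i\cap\{|Z_i+\E B_i-\bar n|\le C_1T\}$ has probability at least $0.8$ for a suitable $C_1$. Let $\mathcal A_i$ be the event $\ell(\hat s(H_i,n),s_i)\ge\frac12\ell(s_0,s_1)$. Conditioning on $(H_i,Z_i,\mathcal E_i)$ shows that the $i$th term of the sum is at least $(c/T)\PP(\mathcal A_i\cap\mathcal F_i)$. By (a) and the triangle inequality, $\PP(\mathcal A_0)+\PP(\mathcal A_1)\ge1/2$. Hence $\sum_i\PP(\mathcal A_i\cap\mathcal F_i)\ge0.1$.
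\end{proof}

To check (a) we use Pinsker's inequality, together with the bound $\sum_k(\alpha_k-\alpha'_k)^2/\alpha'_k$ on the Kullback--Leibler divergence between independent Poisson counts with means $(\alpha_k)$ and $(\alpha'_k)$. To check (c) we use that, for $U$ uniform on $[0,1]$ and large $\Lambda$,
\begin{equation}\label{flat}
\PP(\Poi(\Lambda U)=x)=\frac{\PP(\Poi(\Lambda)>x)}\Lambda\ge\frac1{2\Lambda}\qquad(0\le x\le\Lambda/2).
\end{equation}

\subsection{Proposition~\ref{p:all}}

Let $\xi=\|y-\E y\|_2$. Lemma~\ref{l:read} gives $\E\xi^2\le2\E n_s/(mn)\le2s/m$. By minimality, $\|q(\hat s,\hat\pi)-q(s,\pi)\|_2\le2\xi$. Rename these two pairs $(u,\pi^+)$ and $(\lambda u,\pi^-)$, with $u=\max(s,\hat s)$, and put
\[
f=(1-\lambda)\delta_0+\lambda P_\lambda\pi^--\pi^+ .
\]
Then $\|f\|_1\le2$ and $uP_uf=q(\lambda u,\pi^-)-q(u,\pi^+)$. Because $\pi^+$ has no mass at zero, $f_0\ge1-\lambda=\ell(\hat s,s)$.

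The function $(1-w)f(w)$ is bounded by $4$ on the closed unit disc. If $\re\zeta(w)=R$ and $w=1-u+uz$, then \eqref{zeta} gives $1-|z|^2=u(R-r_u)|1-z|^2$. By Cauchy--Schwarz and $u\ge s$,
\[
|(1-w)f(w)|=|1-z|\,|uP_uf(z)|\le\frac{2\xi|1-z|}{\sqrt{1-|z|^2}}\le\frac{2\xi}{\sqrt{s(R-r_s)}} .
\]
The three-lines theorem on $0\le\re\zeta\le R$, at the point $\zeta(0)=1$, yields
\[
\ell(\hat s,s)\le4\Bigl(\frac{\xi^2}{4s(R-r_s)}\Bigr)^{1/(2R)}.
\]
Take expectations and apply Jensen's inequality. \qed

\subsection{Proposition~\ref{p:exact}(i)}

If $s<u_*$ then $\eta(s)\ge c$ and there is nothing to prove. Otherwise $v(s)\asymp s\eta(s)$. For large $m$, the function $v$ is non-increasing on $[u_*,s_-]\cup[1/2,1]$: both $u/L_u$ and $\sqrt{L_u}\,\ee^{-L_u}$ decrease on the first interval, and $v(s_-)\ge m^{-1/2}$.

\emph{Weights.} We claim that, for all $d\ge0$,
\begin{equation}\label{weights}
|\E a_u(\Bin(d,u))-\one_{d\ge1}|\le Cv(u)/u,\qquad\|a_u\|_\infty\le C\sqrt m\,v(u).
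\end{equation}
For $u\ge1/2$ the first difference is zero and $\|a_u\|_\infty\le2$. For $u\le s_-$ write $L=L_u$, and consider the region between the circles $|w|=1$ and $|w-1+u|=u$. In it $\Theta_u$ has one pole, at $0$, with residue $1$. It is bounded near the point of tangency, since $0\le\re\zeta\le r_u$ in the region. Cauchy's theorem, applied to $(w^d-1)\Theta_u(w)$, gives
\[
\E a_u(\Bin(d,u))=\one_{d\ge1}+\frac1{2\pi i}\oint_{|w|=1}(w^d-1)\Theta_u(w)\,dw .
\]
By Lemma~\ref{l:osc} the integral is $O(\ee^{-L}L^{-1/2})$. Next, by \eqref{zeta} and $\ee^{Lr_u}=\sqrt m$,
\[
\Theta_u(1-u+uz)=-\frac{u(1+z)(2-u+uz)}{(1-2u)(1-u+uz)}\,\sqrt m\,\ee^{-L}\,\ee^{(L/u)\zeta(z)} .
\]
Lemma~\ref{l:osc} gives $\|a_u\|_\infty\le Cu^{5/2}\sqrt m\,\ee^{-L}L^{-1/2}$, which proves \eqref{weights}.

\emph{Selection.} For $u\ge s$ write $P_s=P_uP_{s/u}$. Then \eqref{weights} gives $\E S_u=s-s\,\pi(1-s/u)+O(v(u))$. Since $0\le\pi(w)\le w$ on $[0,1]$,
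\[
s-(u-s)-Cv(u)\le\E S_u\le s+Cv(u).
\]
By Lemma~\ref{l:read}, $\PP(\pm(S_u-\E S_u)\ge xv(u))\le\ee^{-cx^2}$.

In the grid of the interval containing $s$, the smallest point $u\ge s$ has $u-s\le v(u)\le v(s)$. Using this point in \eqref{opt} gives $\PP(\hat s<s-xv(s))\le\ee^{-cx^2}$ for $x\ge C$.

For the other tail, number the points $u\ge s$ of either grid upwards by $i=0,1,\dots$. As $v$ is non-increasing, the $i$th point has $u-s\ge iv(u)$. If $\hat s>s+xv(s)$, then some such point has $S_u-s>(x+i)v(u)/2$. For $x\ge C$ this has probability at most $2\sum_i\ee^{-c(x+i)^2}$.

Integrating both tails gives $\E|\hat s-s|\le Cv(s)\le Cs\eta(s)$. The edge bound follows from \eqref{transfer}--\eqref{oracle}, because $u_*\ge1/\log m$ and hence
\begin{equation}\label{negl}
1/(s\sqrt m)=o(\eta(s))\quad\text{uniformly on }[u_*,s_-].
\end{equation}
This completes the proof. \qed

\subsection{Proposition~\ref{p:exact}(ii)}

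First let $s\in[u_*,s_-]$. Write $L=L_s\ge1$, $\eta=\eta(s)\asymp\ee^{-L}/\sqrt L$ and $\omega_M(d)=M/(M+d)^2$. Put $D_0=\lceil4\log^3m\rceil$ and $D=\lceil8D_0/s\rceil=O(\log^4m)$.

\emph{A perturbation that thinning hides.} We construct a real sequence $f$ supported on $\{1,\dots,D_0\}$ such that
\begin{equation}\label{hard}
\sum f_d\ge\tfrac12,\qquad\Bigl|\sum df_d\Bigr|\le C,\qquad|f_d|\le\frac{C\omega_L(d)}\eta,\qquad\sum_{k\ge1}\frac{(P_sf)_k^2}{\omega_{sL}(k)}\le\frac C{m\eta^2}.
\end{equation}
Let $E(w)=\ee^{-L(\zeta(w)-1)}$ and $h(w)=(1+w)(1-w)^4E(w)$, so that $h_0=1$. On the disc $|h'|\le CL|E|$, and
\[
h''=\bigl(4L^2(1+w)+Lp_1(w)+p_0(w)\bigr)E
\]
for fixed polynomials $p_0,p_1$. Apply Lemma~\ref{l:osc} to $h$ and to the first term of $h''$, and bound the other terms by their suprema. This gives $|h_d|\le C\ee^LL^{-1/2}$ and $d(d-1)|h_d|\le C\ee^LL^{3/2}$. Thus $|h_d|\le C\omega_L(d)/\eta$.

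Set $\varrho=1-s^2/L$ and $f_d=-\varrho^dh_d$ for $1\le d\le D_0$. The third property in \eqref{hard} is immediate. We have $3/4\le\varrho\le1-1/\log^2m$, so the omitted tail satisfies $\sum_{d>D_0}d\varrho^d|h_d|\le m^{-2}$. The first two properties follow from $0\le h(\varrho)\le2^{-7}$ and $|h'(\varrho)|\le CL\ee^{-6L}$.

For the fourth, consider the disc of points $w=\varrho(1-s+sz)$, $|z|\le1$. On it $\re\zeta$ is smallest at the leftmost point, so
\[
\re\zeta(w)\ge\frac2{2s+s^2/L}-1\ge r_s-\frac1{2L},\qquad|E(w)|\le\frac{C\ee^L}{\sqrt m}.
\]
Up to the omitted tail, $P_sf(z)=1-h(w)$. Parseval's identity for this function and its $z$-derivative gives
\[
\sum_{k\ge1}\bigl((sL)^2+k^2\bigr)(P_sf)_k^2\le C(sL)^2\ee^{2L}/m .
\]
Dividing by $sL$ proves the fourth property.

\emph{A dominating sequence.} Let $\omega=\omega_L\one_{[1,D]}$, which has total mass at most $1$. For $p\in[s/2,1]$ and $1\le k\le D_0$,
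\begin{equation}\label{dom}
(P_p\omega)_k\ge\frac{\omega_L(4k/p)}{2p}\ge\frac{\omega_{pL}(k)}{32}.
\end{equation}
Indeed, $p\,\PP(\Bin(d,p)=k)$ is the probability that the $(k+1)$st success occurs at trial $d+1$. That time has mean at most $2k/p$. By Markov's inequality, at least half its mass lies on $k\le d\le4k/p\le D$.

\emph{Two random graphs.} Let $\lambda=1-c_1\eta$, with $c_1$ small. Put
\[
s_0=s,\qquad s_1=\lambda s,\qquad\Lambda_0=\lambda\Delta/2,\qquad\Lambda_1=\Delta/2 .
\]
On $d\ge1$ define $\pi^1=\delta_1+\omega$ and $\pi^0=P_\lambda\pi^1+\xi f$, with $\xi\ge0$ chosen below. The graph $G_i$ is a disjoint union of complete bipartite components. Independently for each $d$, it has $\Poi(J\pi^i_d)$ components with $d$ hubs. Each has an independent number $\Poi(\Lambda_iU)$ of leaves, and components without leaves are dropped. Let $H_i$ be an $s_i$-sample of $G_i$, let $M_i$ be the order of $G_i$, and write $\E M_i=JV_i$. Then $V_1\asymp\Delta$.

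At $\xi=0$, the graph $G_0$ has the law of a $\lambda$-sample of $G_1$, so $\lambda^2V_1\le V_0\le V_1$. The expression for $V_0$ is affine in $\xi$, and by \eqref{hard} its slope is at least $\Lambda_0/4-C$. Hence $V_0=V_1$ for some $0\le\xi\le Cc_1\eta$. For small $c_1$, \eqref{hard} and \eqref{dom} give $\xi|f|\le P_\lambda\omega$. So both $\pi^i$ are non-negative, have mass at most $3$, and satisfy $\pi^i_1\ge1/2$. Take $J=n/V_1\asymp m$. Then $\E M_i=n$ and $\Var M_i\le Cm\Delta^2$.

\emph{The samples are close.} The graph $H_i$ is determined by the numbers of retained hubs and leaves in the components that retain a hub. These pairs form a Poisson process. The leaf number is independent of the hub number, and its law is the same for both $i$ because $s_0\Lambda_0=s_1\Lambda_1$. By \eqref{hard} and \eqref{dom}, the divergence between the laws of $H_0$ and $H_1$ is at most
\[
J\xi^2\sum_{k=1}^{D_0}\frac{(P_sf)_k^2}{(P_{\lambda s}\pi^1)_k}\le Cc_1^2 .
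\]
This gives condition (a) of Lemma~\ref{l:two}.

\emph{The population size.} The stars whose hub is not retained form a Poisson process independent of all other components. Let $K=\lfloor\Delta/8\rfloor$. By \eqref{flat}, we can split off from it $\Poi(cJ)$ stars whose leaf numbers are independent and uniform on $\{1,\dots,K\}$. Let $B_i$ count the leaves of the first $j=\lfloor cJ/2\rfloor$ of these, extending the sequence independently if it is shorter. Let $\mathcal E_i$ be the event that there are at least $j$ of them and that every component has fewer than $\Delta$ leaves. Then
\[
\PP(\mathcal E_i^c)\le\ee^{-cm}+Cm\,\ee^{-c\Delta}\le n^{-2},
\]
and (b) and (c) hold with $\bar n=n$ and $T\asymp\Delta\sqrt m$. On $\mathcal E_i\cap\{M_i=n\}$ we have $G_i\in\mathcal G(n,\Delta)$, since $D<\Delta$. Lemma~\ref{l:two} gives
\[
\sum_i\E\bigl[\ell(\hat s,s_i);\,G_i\in\mathcal G(n,\Delta)\bigr]\ge\frac{c\eta}T,\qquad\PP\bigl(G_i\in\mathcal G(n,\Delta)\bigr)\le\frac CT+n^{-2}\le\frac{C'}T .
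\]
So some graph in the class has risk at least $c\eta$ at one of the two rates. For an edge estimator, apply this to $\hat s=\sqrt{e_s/\hat e}$ and use \eqref{transfer}, \eqref{oracle} and \eqref{negl}.

\emph{Rates below $u_*$.} Samples at rates $u_*$ and $\lambda u_*$ can be thinned by the known factor $s/u_*$. An estimator for the rates $s,\lambda s$ therefore yields one for $u_*,\lambda u_*$ with the same loss. Since $\eta(u_*)\le\eta(s)\le C\eta(u_*)$, the bound carries over.

\emph{Rates in $[1/2,s_+]$.} Repeat the construction with $\omega=0$, $f=\delta_1$ and $\eta=m^{-1/2}$. The divergence is at most $CJ\xi^2\le Cc_1^2$, which proves the bound for the rate.

For the edge count we may reveal $s$. Take $\lfloor m\rfloor-1$ components, each independently $K_{1,\Delta-1}$ or $K_{2,\Delta-2}$ with equal probability, and put a path on the remaining vertices. In each of these components mark two vertices that include its hubs. With probability tending to one, $j\ge cm$ components retain neither marked vertex and so leave no trace in $H$. Given the retention indicators and all other components, $e_1$ equals a constant plus $(\Delta-3)\Bin(j,1/2)$. Any estimate therefore errs by $c\Delta\sqrt m$ with probability bounded below. As $e_1\le2n$, its expected loss is at least $cm^{-1/2}$. \qed

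\subsection{Proposition~\ref{p:graphex}(i) and (iii)}

For $\re z>0$ we have $\Psi(z)=z\int_0^\infty\ee^{-zy}F(y)\,dy$. So \eqref{class} gives
\begin{equation}\label{Psi}
|\Psi(z)-c_W\Gamma(1-\sigma)z^\sigma|\le C|z|(\re z)^{\sigma-\tau-1}.
\end{equation}
Put $t=s\nu$. The bound in Lemma~\ref{l:var} is $O(t^{2+\sigma})$, while $\E n_s\asymp t^{1+\sigma}$. The variance formula for the edge count gives $\ell_0=O_P(t^{-1/2})$. By \eqref{transfer} it suffices to treat $\hat s$.

\emph{Part (iii).} Let $\delta=t^{-\min(\tau,\sigma/2)}$. Since $\E N_1=t^2\Psi'(t)$, Cauchy's estimate applied to \eqref{Psi}, together with Lemma~\ref{l:var}, gives $\hat\sigma=\sigma+O_P(\delta)$. Likewise $\log(n_s/n)=(1+\sigma)\log s+O_P(\delta)$. Dividing by $1+\hat\sigma$ gives $\log(\hat s/s)=O_P(\delta\log(2/s))$.

\emph{Part (i).} Let $\psi(z)=\Psi(\nu z)/\Psi(\nu)$. Then $(s,\sigma,\psi)$ is a candidate, and \eqref{Psi} gives $\|\psi-z^\sigma\|_*\le C\nu^{-\tau}$. We have $\E[nY(z)]=t\Psi(tz)=s\psi(sz)\,\E n$ and $\|s\psi(sz)\|_2\le2$. Lemma~\ref{l:var}, at sizes $t$ and $\nu$, gives $\|Y(z)-s\psi(sz)\|_2=O_P(\nu^{-\sigma/2})$. With probability tending to one, therefore, $n\asymp\nu^{1+\sigma}$, $\epsilon_n\asymp\nu^{-\sigma/2}\log\nu$, and this candidate is feasible. We work on that event.

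Let $(u,\sigma',\varphi)$ be the selected candidate. Put $\delta=\nu^{-\tau}+\epsilon_n$ and $Q(z)=u\varphi(uz)-s\psi(sz)$. Replacing $z$ by $uz$ or $sz$ does not increase $\|\cdot\|_*$, so
\[
\|Q\|_2\le2\epsilon_n,\qquad\|Q-u^{1+\sigma'}z^{\sigma'}+s^{1+\sigma}z^\sigma\|_*\le C\delta .
\]
Evaluating at $z=1$ and $z=1/2$ gives $u^{1+\sigma'}=s^{1+\sigma}+O(\delta)$ and $\sigma'=\sigma+O(\delta)$. Since $\|z^{\sigma'}-z^\sigma\|_*\le C|\sigma'-\sigma|$ for $\sigma'\in[\sigma/2,1]$, it follows that $\|Q\|_*\le C\delta$.

Let $\beta=1/\log\nu$ and $\widetilde Q(z)=zQ(z)/(1+z)^2$. Then
\[
|\widetilde Q(z)|\le\frac{C\delta}\beta\quad\text{if }\re\frac1z\ge\beta,\qquad
|\widetilde Q(z)|\le\frac{C\epsilon_n}{\sqrt\beta}\quad\text{if }\re\frac1z\ge\frac12+\beta .
\]
The first bound uses $\re z\ge\beta|z|^2$. The second uses Cauchy--Schwarz and $1-|1-z|^2\ge2\beta|z|^2$.

Put $x=\max(u,s)$. Since $\varphi(1)=\psi(1)=1$ and both functions are at most $1$ on $(0,1]$, we have $|Q(1/x)|\ge|u-s|$. The three-lines theorem in the variable $1/z$ gives
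\[
|u-s|\le C\beta^{-1}\delta\,(\epsilon_n/\delta)^{\min(1,\,2x-2\beta)}.
\]
As $1\le\delta/\epsilon_n\le\nu$ and $x\ge s$, replacing the exponent by $\min(1,2s)$ costs at most a factor $\nu^{2\beta}=\ee^2$. The result is at most $C\nu^{-\gamma(s)}\log^2\nu$. \qed

\subsection{Proposition~\ref{p:graphex}(ii)}

Put $t=s\nu$. Under hypothesis $i$ we use a random graphex $W_i$, the rate $s_i$ and the size $t/s_i$, where $s_0=s$ and $s_1=\lambda s$. Both samples then have size $t$. Call the case $\gamma(s)=\sigma/2$ \emph{regular}, and set $D=2$ there. In the other case $\tau<\sigma/2$ and $s<1/2$, and we set $D=\log^2t$.

\emph{Construction.} A \emph{block} $(a,x)$ consists of a leaf set of measure $a\le1$ and a hub set of measure $x/t$, with $W=1$ between them and no other connections. Its leaves have marginal $x/t$ and its hubs have marginal $a$. The graphex $W_i$ is the disjoint union of three independent parts.
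\begin{enumerate}
\item The kernel $\phi(x)\phi(y)/\int\phi$, where $\phi(x)=x^{-1/\sigma}$ on $[x_0,\infty)\setminus[(t/D)^\sigma,t^\sigma)$. Its marginal is $\phi$. We fix $x_0=x_0(\sigma)\ge1$ so that the kernel is at most $1$ for large $t$.
\item For each integer $l\in[(t/2)^\sigma,t^\sigma)$, a pair of blocks $(U_l,tl^{-1/\sigma})$ and $(1-U_l,tl^{-1/\sigma})$, where the $U_l$ are independent and uniform on $[0,1]$.
\item A Poisson process of blocks on $[0,1]\times[2,D]$ with intensity $2t^\sigma p_i(x)\,da\,dx$, where $p_1(x)=\sigma x^{-1-\sigma}$ and $p_0=p_1-f$. In the regular case this part is empty.
\end{enumerate}
To define $f$ in the other case, fix a small $\beta\in(0,1/2)$, let $L=(\sigma/2-\tau)\log t$, and put
\[
\hat f(z)=t^{-\tau-\beta}\,\frac{\ee^{-2z}}{(1+z)^2}\exp\Bigl(-\frac{(2+\beta)L}{z+\beta}\Bigr).
\]
The last factor has modulus at most $1$ on $\re z>-\beta$. Shifting the line of Laplace inversion shows that $\hat f$ is the transform of a real function $f$ that vanishes on $x\le2$ and satisfies $|f(x)|\le Ct^{-\tau-\beta}\ee^{-\beta x}$. In particular $|f|\le p_1$ on $[2,D]$ for large $t$. Truncating $f$ at $D$ changes its transform on $\re z\ge0$ by $O(t^{-2})$.

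On the disc $|z-1|\le1$ we have $\re\frac1{z+\beta}\ge\frac1{2+\beta}$. Therefore
\begin{equation}\label{fhat}
\sup_{|z-1|\le1}|\hat f(z)|\le t^{-\sigma/2-\beta},\qquad\hat f(1/s)\asymp t^{-\gamma'},\qquad
\gamma'=\tau+\beta+\Bigl(\frac\sigma2-\tau\Bigr)\frac{(2+\beta)s}{1+\beta s}.
\end{equation}
As $\beta\to0$ we have $\gamma'\to\gamma(s)$. Choose $\beta$ so that $\gamma'<\min(\gamma(s)+\varepsilon,\sigma/2)$. In the regular case put $\gamma'=\sigma/2$.

\emph{Membership in the class.} Always $\mu\le1$. The leaves of part 2 restore the marginal values in $(1/t,2/t]$ omitted from part 1, up to rounding. Under $p_1$, those of part 3 restore $(2/t,D/t]$ in expectation.

Let $\mathcal C$ be the event that part 3 has at most $3t^\sigma$ blocks and that, for all $x$, the leaf measure of its blocks with second parameter above $x$ is within $t^{\sigma/2}\log t$ of its mean. By Chebyshev's and Doob's inequalities, $\PP(\mathcal C)\to1$. On $\mathcal C$ all hubs together have measure $o(1)$, and for $y\le1$,
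\[
|F(y)-y^{-\sigma}|\le x_0+2+C\bigl(t^{\sigma-\tau-\beta}+t^{\sigma/2}\log t\bigr)\one_{y\le D/t}.
\]
The last term is absent in the regular case and is $o((t/D)^{\sigma-\tau})$ otherwise. Hence $W_i\in\mathcal W(\sigma,\tau,x_0+3)$ on $\mathcal C$, whatever the values of the $U_l$.

\emph{The samples are close.} Only part 3 differs between the hypotheses. Write $\mathsf p_k(x)=\ee^{-x}x^k/k!$. At size $t$ a block has $\Poi(x)$ hubs, and its number of leaves has the same law under both hypotheses. The divergence is thus at most
\[
2t^\sigma\sum_{k\ge1}\frac{\bigl(\int_2^Df\,\mathsf p_k\bigr)^2}{\int_2^Dp_1\,\mathsf p_k}.
\]
The numbers $\int f\,\mathsf p_k$ are the Taylor coefficients of $\hat f(1-z)$. By Parseval's identity and \eqref{fhat}, the numerators sum to $O(t^{-\sigma-2\beta})$. For $k\le D/2$ the denominator is at least $cD^{-2}$. Since $|f|\le p_1$, the terms with $k>D/2$ sum to at most
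\[
\sum_{k>D/2}\int|f|\,\mathsf p_k\le C\sum_{k>D/2}(1+\beta)^{-k-1}=O(t^{-2}).
\]
The divergence therefore tends to zero, which gives condition (a) of Lemma~\ref{l:two}.

\emph{The population sizes are close.} Let $M_i$ be the order of the full graph under hypothesis $i$, and let $V(u)$ be the expected order under $W_1$ at size $t/u$. Then $V(s)\asymp t^{1+\sigma}$. A vertex survives $\lambda$-sampling with probability between $\lambda^2$ and $\lambda$. So $V$ is continuous and $\lambda^{-1}V(s)\le V(\lambda s)\le\lambda^{-2}V(s)$.

In the regular case take $1-\lambda=t^{-\sigma/2}$, so that $\E M_1-\E M_0=O(t^{1+\sigma/2})$. In the other case, a block at size $\nu$ has on average $a\nu(1-\ee^{-x/s})$ non-isolated leaves and at most $x/s$ hubs. By \eqref{fhat},
\[
\E M_0-V(s)=\nu t^\sigma\bigl(\hat f(1/s)-\hat f(0)\bigr)+O(t^\sigma)\asymp t^{1+\sigma-\gamma'} .
\]
We can therefore choose $\lambda$ with $\E M_1=V(\lambda s)=\E M_0$. In both cases $1-\lambda\asymp t^{-\gamma'}$.

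Also $\Var M_i=O(t^{2+\sigma})$. For part 1 this is Lemma~\ref{l:var}. Parts 2 and 3 contribute, respectively, an independent sum and a compound Poisson sum, with $O(t^\sigma)$ terms on average, each of second moment $O(t^2)$.

\emph{Conclusion.} With probability bounded below, independently of $U_l$, a pair in part 2 has exactly one hub in the full graph, this hub lies in the first block, and it is not retained. By \eqref{flat}, the outcome of each pair is then a mixture which, with probability $c$, is an unobserved star with a uniform number of leaves in $\{1,\dots,K\}$, where $K=\lfloor t/2\rfloor$. With probability tending to one, at least $j=\lfloor c't^\sigma\rfloor$ pairs take this branch. Let $\mathcal E_i$ be the intersection of that event with $\mathcal C$, and let $B_i$ count the leaves of the first $j$ such stars. Conditions (b) and (c) hold with $T\asymp t^{1+\sigma/2}$ and $\bar n=\E M_0$.

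Summing the conclusion of Lemma~\ref{l:two} over $n$ gives
\[
\sum_i\PP\bigl(\ell(\hat s,s_i)\ge(1-\lambda)/2,\ W_i\in\mathcal W(\sigma,\tau,A)\bigr)\ge c .
\]
Conditioning on $W_i$ yields a fixed graphex in the class on which the loss is at least $ct^{-\gamma'}$ with probability at least $c/2$. Since $\gamma'<\gamma(s)+\varepsilon$, this proves the claim for the rate. The claim for the edge count follows from \eqref{transfer}, because $\ell_0=O_P(\nu^{-1/2})$ uniformly over the class and $\gamma'<1/2$. \qed

\end{document}
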